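# The Number of Constraints Needed for Group Fairness with an Uncertain Sensitive Attribute

Claude

*Autonomous unpublished manuscript*

## Abstract

When a sensitive attribute is known only approximately, a natural safeguard is to impose the fairness constraint at several candidate attributes. For Gaussian data and linear predictors, Shah et al. (2023) reduce the problem to a plane and show that three constraints give a strict guarantee. We ask how many constraints are needed when the predictor is arbitrary. In a fixed dimension $d$, guaranteeing $\chi^2$-unfairness at most $\varepsilon$ takes $\Theta(\log^{d-1}(1/\varepsilon))$ constraints. For fixed small $\varepsilon$ outside a sequence of thresholds, it takes $\Theta(d^k)$ constraints as $d\to\infty$, where the integer $k$ is determined by a planar extremal problem. We show that $k\sim\log(1/\varepsilon)/\log(2/\rho^2-1)$, where $\rho$ is a partial correlation that measures the uncertainty. The lower bounds hold for every placement of the constraints, even if each demands exact independence. In contrast, one constraint on a vector-valued surrogate attribute always suffices.

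## 1 Introduction

Group fairness limits the dependence between a prediction and a sensitive attribute. If that attribute is noisy or rarely recorded, the learner may only know a set of attributes consistent with the data. A strict guarantee then requires fairness to every member of this uncertainty set. Since the set is infinite, it is tempting to solve instead

$$\min\ \text{Prediction Loss}\quad\text{s.t.}\quad\text{Fairness Loss}(\text{candidate } i)\le\varepsilon'\ \text{ for } i=1,\dots,S.\tag{1}$$

Shah et al. (2023) justify this step when the features, attribute and predictor are jointly Gaussian. Their robust problem has its solution in a plane, where three constraints imply all the others. Guided by this result, they propose Bootstrap-S, which trains a neural network under a few $\chi^2$ constraints.

The prediction of a neural network need not be Gaussian, and this matters even when the data are. Let $x$ be a standard Gaussian vector in the plane with polar angle $\theta$, and consider the classifier $u=\operatorname{sign}(\sin3\theta)$. Reflection in the line at angle $0$ or $\pm60^\circ$ flips $u$ and preserves the projection of $x$ on that line. So $u$ is exactly independent of each of these three projections. They are the three directions that Shah et al. use for a sector of half-angle $60^\circ$. Yet $u$ depends on the projection at $30^\circ$: its squared correlation with the third Hermite polynomial of that projection is $3/(16\pi)$.

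How much unfairness can remain hidden from $S$ well-chosen constraints, and how large must $S$ be for (1) to give a strict guarantee?

### 1.1 Contributions

We answer both questions for Gaussian features and the independence notion of fairness.

1. For any list of constraints, we bound the hidden unfairness above and below by distances between tensors, with constants free of the dimension. This bounds the number of constraints needed on both sides, in every dimension.
2. We find the exact high-dimensional limit of the hidden unfairness. It is a staircase that can drop only at $S\asymp d,d^2,d^3,\dots$. We also find the exact exponential rate of the step heights.
3. We show that one constraint on a vector-valued surrogate attribute gives a strict guarantee for all predictors, and we bound its cost in accuracy.

## 2 Related Work

**Fairness with uncertain attributes.** Wang et al. (2020) use robust optimization to handle noisy discrete groups. Fairness to a proxy need not imply fairness to the true attribute (see Generali Lince et al., 2026), and fairness to a few groups need not extend to their subgroups (Kearns et al., 2018). Smola and Smola (2026) study what fairness criteria can miss when the groups are known. Here the criterion is full independence, and we count the candidate attributes.

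**Information in finitely many projections.** Our analysis draws on three lines of work.

*A. Tomography.* Finitely many projections do not determine a density. We use an extreme-point argument of Gutmann et al. (1991) to make predictors deterministic. Stability estimates appear in Khalfin and Klebanov (1994) and in the recent preprint arXiv:2612.32456, which also extrapolates projected moments as polynomials in the direction.

*B. Ridge functions.* Maiorov (1999) and Geuchen et al. (2024) find rates of approximation by ridge functions in fixed dimension. Ghorbani et al. (2021) discovered a staircase at $d^k$ for $L^2$ approximation with random directions, and Bortolotto et al. (2026) prove Gaussian $L^2$ lower bounds. An $L^2$ residual can be unbounded, so it does not define a predictor. Our main technical step is to build bounded functions that are exactly orthogonal to all ridge functions in arbitrary given directions, with no loss in $d$. The idea of controlling a polynomial through all of its derivatives is borrowed from Kane (2011) and Kelley and Meka (2022).

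*C. Moment matching.* Diakonikolas et al. (2017) hide a moment-matching distribution along an unknown direction, and we start from their idea. It gives approximate independence in other directions, so it does not by itself defeat constraints with arbitrarily small tolerance. Wu and Verdú (2010) use moment matching and Gauss quadrature to bound divergences after Gaussian smoothing. The ratios $\rho^2$ and $\rho^2/(2-\rho^2)$ both occur in their study of finite constellations, whose lower bound was corrected by Ma et al. (2024).

The closest result is Theorem 3 of Shah et al. (2023), which covers linear predictors. We know of no earlier count of the constraints needed for general predictors.

## 3 Problem Formulation

Let $x\sim\mathcal N(0,I_d)$ be the whitened features, with $d\ge2$. For $\|b\|<1$, the sensitive attribute with canonical correlation vector $b$ is

$$\mathsf e_b=\langle b,x\rangle+\sqrt{1-\|b\|^2}\,\xi,$$

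where $\xi$ is independent standard Gaussian noise. A *predictor* $u$ is any function of $x$ and further independent randomness, with values in a standard Borel space.

**Fairness measure.** Following Mary et al. (2019) and Shah et al., we use

$$F_u(b)=\chi^2(\mathsf e_b;u),\qquad\text{where }\ \chi^2(\mathsf e;u)=\chi^2(p_{\mathsf e,u}\,\|\,p_{\mathsf e}p_u).$$

A *linear* predictor is $u=\langle a,x\rangle+\sqrt{1-\|a\|^2}\,\xi'$ with $\|a\|\le1$ and fresh standard Gaussian noise $\xi'$. It has $F_u(b)=\langle a,b\rangle^2/(1-\langle a,b\rangle^2)$, so bounding $F_u(b)$ recovers the quadratic constraint of Shah et al.

**Uncertainty set.** We use their ball $\mathcal B=\{b:\|b-\hat b\|\le\tau\}$. We take $\hat b=(r,0,\dots,0)$ with $r,\tau>0$ and $r+\tau<1$. Write $x=(x_1,x_\perp)$ and $b=(\beta,\nu w)$, with $w$ a unit vector in $\mathbb R^{d-1}$. Then $b\in\mathcal B$ if and only if $(\beta,\nu)$ lies in the disc $\mathcal B_2$ of radius $\tau$ around $(r,0)$. Define

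$$\rho^2=\max_{(\beta,\nu)\in\mathcal B_2}\frac{\nu^2}{1-\beta^2}\in(0,1).$$

Thus $\rho$ is the largest possible partial correlation between the attribute and $x_\perp$ given $x_1$. It does not depend on $d$, and $\rho\sim\tau/\sqrt{1-r^2}$ as $\tau\to0$. Asymptotic statements hold $r$ and $\tau$ fixed unless we say otherwise.

### 3.1 Finitely many constraints

**Definition 1 (Certificate).** An *$\varepsilon$-certificate* of size $S$ consists of vectors $b^{(1)},\dots,b^{(S)}$ in the open unit ball and a tolerance $\varepsilon'>0$ such that, for every predictor $u$,

$$\max_iF_u(b^{(i)})\le\varepsilon'\quad\Longrightarrow\quad\max_{b\in\mathcal B}F_u(b)\le\varepsilon.$$

We write $S^\star(\varepsilon,d)$ for the least size of an $\varepsilon$-certificate.

The vectors may lie outside $\mathcal B$, and the tolerance may be arbitrarily small. If only linear predictors were allowed, any basis would serve for every $\varepsilon$.

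**Definition 2 (Hidden unfairness).** For a list $L=(b^{(1)},\dots,b^{(S)})$, let

$$U(b\mid L)=\sup\{F_u(b):F_u(b^{(i)})=0\text{ for all }i\},\qquad U_d(S)=\inf_L\,\sup_{b\in\mathcal B}U(b\mid L).$$

If $U_d(S)>\varepsilon$, then $S^\star(\varepsilon,d)>S$. All constraints are evaluated on the population. Our results therefore concern the reduction that motivates Bootstrap-S, and not the sampling error of its implementation.

## 4 Theoretical Results

We begin with an arbitrary list $L$. Let

$$D_k(b)=\operatorname{dist}^2\Big(b^{\otimes k},\ \operatorname{span}\{(b^{(i)})^{\otimes k}:i\le S\}\Big).$$

These distances govern what a predictor can hide. See Appendix B for a proof.

**Theorem 1 (Hidden unfairness of a list).** *For every list $L$ and every $\|b\|<1$,*

$$\sup_{k\ge1}30^{-k}D_k(b)\le U(b\mid L)\le\sum_{k\ge1}D_k(b).$$

*For each $k$, the lower bound is witnessed by a deterministic, balanced, binary classifier.*

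Next, we optimize the list. Let $N_k=\binom{d+k-1}{k}$ be the dimension of the space of symmetric $k$-tensors. The following theorem and its corollary are proved in Appendix C.

**Theorem 2 (Number of constraints in every dimension).** *For all $k\ge1$ and all $S$,*

$$U_d(S)\ge4\Big(1-\frac S{N_k}\Big)\Big(\frac{\tau^2}{240}\Big)^k\qquad\text{and}\qquad U_d(N_{k-1})\le\frac{\rho^{2k}}{1-\rho^2}.$$

*Moreover, for $0<\varepsilon\le\tau^2/240$, we have $\frac12N_{k_-}<S^\star(\varepsilon,d)\le N_{k_+}$, where*

$$k_-=\left\lfloor\frac{\log(1/\varepsilon)}{\log(240/\tau^2)}\right\rfloor,\qquad k_+=\left\lfloor\frac{\log\big(1/(\varepsilon(1-\rho^2))\big)}{\log(1/\rho^2)}\right\rfloor.$$

In particular, $S^\star(\varepsilon,d)=\Theta(\log^{d-1}(1/\varepsilon))$ for fixed $d$. In the plane, the best three constraints leave hidden unfairness $\Theta(\tau^6)$ as $\tau\to0$. The unfair predictor can be exactly the one that training selects.

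**Corollary 1 (Unfair optimum).** *Fix a list of size $S$, a tolerance $\varepsilon'\ge0$, and $k\ge1$ with $N_k\ge2S$. There are $b\in\mathcal B$ and a balanced binary target for which the classifier minimizing the error rate in (1) is almost surely unique and has $F_u(b)\ge2(\tau^2/240)^k$.*

### 4.1 The exact limit in high dimension

As $d$ grows, the answer is again given by a problem in the plane. Let $h_j$ denote the orthonormal Hermite polynomials for $\mathcal N(0,1)$.

**Definition 3 (Blind predictors).** A predictor $u$ of $(x_1,x_2)\sim\mathcal N(0,I_2)$ is *$k$-blind* if

$$\mathbb E[h_m(x_1)h_i(x_2)\mid u]=0\quad\text{for all }m\ge0,\ 0\le i<k,\ (m,i)\ne(0,0).$$

Let $\Lambda_k$ be the supremum of $F_u(\beta,\nu)$ over $k$-blind $u$ and $(\beta,\nu)\in\mathcal B_2$.

In words, $u$ is independent of $x_1$, and given $(u,x_1)$ the first $k-1$ moments of $x_2$ remain Gaussian. The sequence $\Lambda_k$ is nonincreasing. See Appendix D for a proof of our main result.

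**Theorem 3 (Staircase).** *Fix $k\ge1$. If $N_{k-1}\le S_d=o(d^k)$, then*

$$\lim_{d\to\infty}U_d(S_d)=\Lambda_k.$$

*If $\Lambda_{k+1}<\varepsilon<\Lambda_k$, then $S^\star(\varepsilon,d)=\Theta(d^k)$ as $d\to\infty$.*

Thus, beyond $N_{k-1}\asymp d^{k-1}$ well-placed constraints, further ones gain nothing in the limit until their number is of order $d^k$. The next result, proved in Appendix E, identifies how fast the steps fall. They fall exponentially faster than the upper bound in Theorem 2.

**Theorem 4 (Height of the steps).** *Let $\kappa=\rho^2/(2-\rho^2)$. Then $\Lambda_k\ge\kappa^k/(22\sqrt k)$ for every $k\ge1$, and $\lim_{k\to\infty}\Lambda_k^{1/k}=\kappa$.*

Combining the last two theorems gives the exponent of $d$.

**Corollary 2 (Sharp exponent).** *For every $\varepsilon\in(0,\Lambda_1)$ outside the sequence $(\Lambda_k)$, there is an integer $k(\varepsilon)$ with $S^\star(\varepsilon,d)=\Theta(d^{k(\varepsilon)})$. As $\varepsilon\to0$,*

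$$k(\varepsilon)=(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(2/\rho^2-1)}.$$

## 5 A Single Vector-Valued Constraint

Our lower bounds exploit the fact that each constraint examines one projection. They can be avoided with a surrogate from which every candidate attribute can be simulated. The construction combines the data-processing inequality with the standard ellipsoidal bound for a sum of two sets. For $\lambda\in(0,1)$, let

$$M_\lambda=\Big(\frac{\hat b\hat b^\top}{\lambda}+\frac{\tau^2I}{1-\lambda}\Big)^{1/2}.$$

Call $\lambda$ *admissible* if $M_\lambda\preceq I$, that is, if $r^2/\lambda+\tau^2/(1-\lambda)\le1$. The admissible values form a closed interval containing $r/(r+\tau)$. Its left endpoint $\lambda_0$ tends to $r^2$ as $\tau\to0$. For admissible $\lambda$, define

$$\tilde{\mathsf e}_\lambda=M_\lambda x+(I-M_\lambda^2)^{1/2}z,$$

with independent $z\sim\mathcal N(0,I_d)$. Given $\hat b$ and $\tau$, this surrogate can be generated without further sensitive labels. See Appendix F for a proof of its guarantee.

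**Proposition 1 (One constraint suffices).**

*(a) For every admissible $\lambda$ and every predictor $u$, we have $\max_{b\in\mathcal B}F_u(b)\le\chi^2(\tilde{\mathsf e}_\lambda;u)$.*

*(b) Let $y$ equal $\langle c,x\rangle$ plus independent noise. Let $V^\star$ be the supremum of $\operatorname{Var}(\mathbb E[y\mid u])$ over all predictors with $\max_{b\in\mathcal B}F_u(b)\le\varepsilon$. For some admissible $\lambda$, a linear predictor satisfies*

$$\chi^2(\tilde{\mathsf e}_\lambda;u)\le\varepsilon\qquad\text{and}\qquad\operatorname{Var}(\mathbb E[y\mid u])\ge\frac{1-\lambda_0}{1+\varepsilon}\,V^\star.$$

## 6 Future Work

We have counted the scalar constraints needed to replace an uncertainty set for arbitrary predictors. Three questions remain.

First, our certificates use a small tolerance obtained by compactness. They show that the lower bounds are tight, but they are not meant for training. The joint trade-off between size and tolerance is open, as is the limit of $U_d(S)$ when $S/N_k$ tends to a constant in $(0,1)$.

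Second, the target in Corollary 1 is nonlinear and depends on the constraints. A fixed task or a restricted architecture may need fewer constraints.

Third, the constraint in Section 5 involves a divergence in $d$ dimensions. We have not studied the cost of estimating it.

# Appendix

## A Preliminaries

We write $\gamma$ for the standard Gaussian density, $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For a multi-index $\mu$, let $h_\mu(x)=\prod_ih_{\mu_i}(x_i)$. There is a linear isometry $T\mapsto H_T$ from symmetric $j$-tensors onto the span of $\{h_\mu:|\mu|=j\}$ (see Janson, 1997). It is determined by

$$H_{b^{\otimes j}}(x)=\|b\|^jh_j\big(\langle b,x\rangle/\|b\|\big)=\sum_{|\mu|=j}\sqrt{j!/\mu!}\;b^\mu h_\mu(x).\tag{2}$$

The following standard facts reduce, by linearity or bilinearity, to tensors of the form $b^{\otimes j}$.

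- **(H1)** For a unit vector $v$, $\mathbb E[H_T\mid\langle v,x\rangle]=\langle T,v^{\otimes j}\rangle\,h_j(\langle v,x\rangle)$.
- **(H2)** $\mathbb E\|\nabla^iH_T\|^2/i!=\binom ji\|T\|^2$, and $\nabla^jH_T$ is constant.
- **(H3)** $\langle T,x^{\otimes j}\rangle-\sqrt{j!}\,H_T(x)$ has degree less than $j$.

By Mehler's formula, the likelihood ratio $p(\mathsf e_b\mid u)/p(\mathsf e_b)$ is square integrable, and its $j$th Hermite coefficient is $\mathbb E[H_{b^{\otimes j}}\mid u]$. Parseval's identity gives

$$F_u(b)=\sum_{j\ge1}\big\|\mathbb E[H_{b^{\otimes j}}\mid u]\big\|_2^2.\tag{3}$$

The $j$th term is at most $\|b\|^{2j}$. By completeness of the Hermite polynomials, $F_u(b)=0$ if and only if $u$ is independent of $\langle b,x\rangle$.

**Lemma 1 (Derandomization, after Gutmann et al.).** *Let $u$ be a finite-valued predictor and let $v_1,\dots,v_n\in\mathbb R^d$. There is a deterministic predictor with the same joint law as $u$ with each $\langle v_i,x\rangle$.*

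*Proof.* Consider the maps $p$ from $\mathbb R^d$ to the probability simplex that have the same conditional expectation as $\mathbb P(u=\cdot\mid x)$ given each $\langle v_i,x\rangle$. They form a nonempty, convex, weak-* compact set. Let $p$ be an extreme point.

If $p$ is not deterministic, two coordinates $p_a,p_{a'}$ are bounded away from zero on a bounded set $E$ of positive measure. Choose nonzero $z_i\perp v_i$ with $\|z_{i+1}\|\le\|z_i\|/3$, so that the subset sums $z_I$ are distinct. If the $z_i$ are small enough, $\bigcap_I(E-z_I)$ has positive measure. It contains a set $E'$ of positive measure whose translates $E'+z_I$ are disjoint.

Let $g=\sum_I(-1)^{|I|}\mathbf 1_{E'+z_I}/\gamma$. Pairing $I$ with $I\cup\{i\}$ shows that $\mathbb E[g\mid\langle v_i,x\rangle]=0$. We may therefore add a small multiple of $g$, of either sign, to $p_a$ and subtract it from $p_{a'}$. This contradicts extremality. ∎

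**Lemma 2 (A missed direction).** *If a space $W$ of symmetric $k$-tensors has dimension at most $S\le N_k$, then some unit vector $v$ satisfies*

$$\operatorname{dist}^2(v^{\otimes k},W)\ge\Big(1-\frac S{N_k}\Big)\prod_{j=0}^{k-1}\frac{d+j}{d+2j}\ge2^{-k}\Big(1-\frac S{N_k}\Big).$$

*Proof.* By (H3), $\mathbb E\langle T,x^{\otimes k}\rangle^2\ge k!$ for every unit symmetric tensor $T$. Summing over an orthonormal basis of $W^\perp$ gives $\mathbb E\operatorname{dist}^2(x^{\otimes k},W)\ge(N_k-S)k!$. Now use the independence of $\|x\|$ and $x/\|x\|$, together with $\mathbb E\|x\|^{2k}=\prod_{j<k}(d+2j)$ and $N_kk!=\prod_{j<k}(d+j)$. ∎

**Lemma 3 (Compactness).** *Given predictors $u_n$ and points $b_n\in\mathcal B$, there are a subsequence, a predictor $u$ and a point $b\in\mathcal B$ such that $F_{u_n}(b_n)\to F_u(b)$ and $\|\mathbb E[G\mid u_n]\|_2\to\|\mathbb E[G\mid u]\|_2$ for every polynomial $G$.*

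*Proof.* Given $u_n$, draw $x^{(1)},x^{(2)},\dots$ independently from the conditional law of $x$. This sequence is exchangeable with standard Gaussian marginals. By tightness, its law converges along a subsequence to another such law. By de Finetti's theorem, the limit is conditionally i.i.d. given a random measure $u$, which we regard as a predictor of $x^{(1)}$.

The quantities $\|\mathbb E[G\mid u_n]\|_2^2=\mathbb E[G(x^{(1)})G(x^{(2)})]$ converge to the corresponding quantity for $u$, because the integrand has second moment at most $\mathbb EG^4$. Pass to a further subsequence with $b_n\to b$ and apply dominated convergence in (3). ∎

## B Proof of Theorem 1: Hidden unfairness of a list

Let $W_k$ be the span of the tensors $(b^{(i)})^{\otimes k}$.

**Upper bound.** If all $F_u(b^{(i)})$ vanish, then (3) gives $\mathbb E[H_T\mid u]=0$ for $T\in W_k$. Conditional expectation is a contraction, so the $k$th term of (3) at $b$ is at most $D_k(b)$.

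**A weight with Lipschitz logarithm.** For the lower bound, fix $k$ with $D_k(b)>0$. Choose a unit symmetric tensor $T\perp W_k$ with $\langle T,b^{\otimes k}\rangle^2=D_k(b)$. Put

$$a_i(x)=\frac{\|\nabla^iH_T(x)\|}{\sqrt{i!}},\qquad R(x)=\sum_{i=0}^ka_i(x)^2.$$

Clearly $R\ge H_T^2$, and (H2) gives $R\ge1$ and $\mathbb ER=2^k$. Differentiating,

$$\|\nabla R\|\le2\sum_{i<k}\sqrt{i+1}\,a_ia_{i+1}\le2\sqrt k\,R.$$

Hence $\ell=\frac12\log R$ is $\sqrt k$-Lipschitz.

**A bounded function.** Write $x=(A+B)/\sqrt2$, with $A$ and $B$ independent standard Gaussian vectors. Then $Y=(B-A)/\sqrt2$ is standard Gaussian and independent of $x$. Define

$$f(x)=\mathbb E\big[H_T(B)\,R(A)^{-1/2}\mid x\big].$$

Since $|H_T|\le R^{1/2}$,

$$|f(x)|\le\mathbb E_Y\exp\Big(\ell\big(\tfrac{x+Y}{\sqrt2}\big)-\ell\big(\tfrac{x-Y}{\sqrt2}\big)\Big).$$

The exponent is odd in $Y$, so it has mean zero, and it is $\sqrt{2k}$-Lipschitz in $Y$. Gaussian concentration states that $\mathbb E\exp(G)\le\exp(K^2/2)$ for a centered $K$-Lipschitz function $G$ of a standard Gaussian vector. Therefore $|f|\le e^k$ everywhere.

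**Its projections.** Let $v$ be a unit vector and $g$ a polynomial. Conditioning on $A$ and $\langle v,B\rangle$ and using (H1),

$$\mathbb E[f(x)g(\langle v,x\rangle)]=\langle T,v^{\otimes k}\rangle\,\mathbb E\big[R(A)^{-1/2}h_k(\langle v,B\rangle)\,g(\langle v,x\rangle)\big].$$

This vanishes when $g=1$, and for every $g$ when $v$ is parallel to some $b^{(i)}$. For $g=h_k$, Gaussian integration by parts gives $\mathbb E[h_k(\langle v,B\rangle)h_k(\langle v,x\rangle)\mid A]=2^{-k/2}$. Jensen's inequality gives $\mathbb ER^{-1/2}\ge2^{-k/2}$. Taking $v=b/\|b\|$, we obtain

$$\big(\mathbb E[fH_{b^{\otimes k}}]\big)^2\ge4^{-k}D_k(b).$$

**The classifier.** Let $u\in\{\pm1\}$ have $\mathbb E[u\mid x]=e^{-k}f(x)$. It is balanced, so $\|\mathbb E[G\mid u]\|_2=|\mathbb E[uG]|$ for centered $G$. By (3), $F_u(b^{(i)})=0$ for all $i$, and

$$F_u(b)\ge(4e^2)^{-k}D_k(b)\ge30^{-k}D_k(b).$$

Lemma 1, applied to $b,b^{(1)},\dots,b^{(S)}$, makes $u$ deterministic. ∎

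## C Proof of Theorem 2: Number of constraints in every dimension

### C.1 Lower bounds and Corollary 1

We may assume $S<N_k$. By Lemma 2, there are a unit vector $v$ and a unit symmetric tensor $T\perp W_k$ with $\langle T,v^{\otimes k}\rangle^2\ge2^{-k}(1-S/N_k)$. The polynomial $t\mapsto\langle T,(\hat b+tv)^{\otimes k}\rangle$ has leading coefficient $\langle T,v^{\otimes k}\rangle$. By Chebyshev's theorem, a monic polynomial of degree $k$ reaches absolute value at least $2(\tau/2)^k$ on $[-\tau,\tau]$. So some $b\in\mathcal B$ has

$$D_k(b)\ge4(1-S/N_k)(\tau^2/8)^k.$$

Theorem 1 now gives the lower bound on $U_d(S)$. For $k=k_-$ and $S\le N_k/2$, this bound is at least $2\varepsilon$, so $S^\star>N_{k_-}/2$.

For Corollary 1, take the target to be the deterministic classifier from Theorem 1 at this $b$. That classifier is feasible and has zero error, so every optimum equals it almost surely.

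### C.2 Upper bounds

**Lemma 4 (Clustered constraints).** *For all $d\ge2$, $k\ge1$ and $\eta>0$, there is a $(\Lambda_k+\eta)$-certificate of size $N_{k-1}$. In particular, $U_d(N_{k-1})\le\Lambda_k$.*

*Proof.* For small $t>0$, use the tolerance $t^{2k}$ and the $N_{k-1}$ points $\hat b+t(0,\alpha)$, where $\alpha\in\mathbb Z_{\ge0}^{d-1}$ and $|\alpha|<k$. Suppose these fail to be certificates along a sequence $t\to0$. Then there are feasible predictors $u_t$ and points $b_t\in\mathcal B$ with $F_{u_t}(b_t)>\Lambda_k+\eta$.

Fix $|\alpha|<k$ and $m\ge0$ with $j=m+|\alpha|\ge1$. Let $G_t$ be the forward difference quotient of $b\mapsto H_{b^{\otimes j}}$ at $\hat b$, of order $(0,\alpha)$ and step $t$. It uses only the chosen points, so (3) gives

$$\|\mathbb E[G_t\mid u_t]\|_2\le(2/t)^{|\alpha|}t^k\to0.$$

By (2) and $r>0$, $G_t$ converges in $L^2$ to a positive multiple of $h_m(x_1)h_\alpha(x_\perp)$. Thus the limit predictor $u$ from Lemma 3 satisfies $\mathbb E[h_m(x_1)h_\alpha(x_\perp)\mid u]=0$ for all such $m$ and $\alpha$. It also has $F_u(b)\ge\Lambda_k+\eta$ at some $b=(\beta,\nu w)\in\mathcal B$.

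By (2), $h_i(\langle w,x_\perp\rangle)$ is a combination of the $h_\alpha(x_\perp)$ with $|\alpha|=i$. Hence $u$ is a $k$-blind predictor of $(x_1,\langle w,x_\perp\rangle)$, and so $F_u(b)\le\Lambda_k$. This is a contradiction. ∎

**Lemma 5 (Reduction to one coordinate).** *Let $u$ be $k$-blind and put $u'=(u,x_1)$. Then $\mathbb E[G(x_2)\mid u']=\mathbb EG(x_2)$ for every polynomial $G$ of degree less than $k$. Moreover, for $(\beta,\nu)\in\mathcal B_2$,*

$$F_u(\beta,\nu)\le V:=\sum_{j\ge1}\rho^{2j}\|\mathbb E[h_j(x_2)\mid u']\|_2^2\le\frac{\rho^{2k}}{1-\rho^2}.\tag{4}$$

*Proof.* The case $i=0$ of Definition 3 shows that $u$ is independent of $x_1$. The products $\phi(u)h_m(x_1)$ therefore span a dense subspace of the square-integrable functions of $u'$. The remaining cases of Definition 3 then give the first claim.

Put $s=\nu/\sqrt{1-\beta^2}$ and $\mathsf e'=sx_2+\sqrt{1-s^2}\,\xi$. Then $\mathsf e_{(\beta,\nu)}=\beta x_1+\sqrt{1-\beta^2}\,\mathsf e'$. By data processing,

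$$F_u(\beta,\nu)\le\chi^2\big((x_1,\mathsf e');u\big)=\chi^2(\mathsf e';u').$$

The equality holds because both reference measures equal $p_{x_1}p_{\mathsf e'}p_u$. Now expand as in (3) and use $|s|\le\rho$. The terms with $j<k$ vanish by the first claim. ∎

Lemmas 4 and 5 give $U_d(N_{k-1})\le\Lambda_k\le\rho^{2k}/(1-\rho^2)$. For $k=k_++1$, the last quantity is strictly less than $\varepsilon$. Lemma 4 then gives $S^\star\le N_{k_+}$, completing the proof of Theorem 2. ∎

## D Proof of Theorem 3: Staircase

It suffices to prove that, along any sequence of dimensions tending to infinity,

$$S_d=o(d^k)\quad\Longrightarrow\quad\liminf U_d(S_d)\ge\Lambda_k.\tag{5}$$

Indeed, Lemma 4 supplies the matching upper bound on $U_d$. If $\Lambda_{k+1}<\varepsilon<\Lambda_k$, it also gives $S^\star\le N_k=O(d^k)$, while (5) rules out $S^\star=o(d^k)$ along any subsequence.

To prove (5), we place a nearly optimal planar predictor in a direction that the constraints almost miss. We then correct it so that they miss it exactly.

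**Step 1: A smooth planar predictor.** Fix $\delta>0$. Choose a $k$-blind $u$ and $(\beta,\nu)\in\mathcal B_2$ with $F_u(\beta,\nu)>\Lambda_k-\delta$. Quantizing $u$ preserves blindness. By martingale convergence in (3), we may assume that $u$ takes finitely many values $a$, with probabilities $\pi_a>0$.

Put $g_a=\mathbb P(u=a\mid x_1,x_2)/\pi_a-1$. These functions are bounded and satisfy

$$g_a\ge-1,\qquad\sum_a\pi_ag_a=0,\qquad\sum_a\pi_a\|\mathbb E[g_a\mid\mathsf e_{(\beta,\nu)}]\|_2^2>\Lambda_k-\delta.\tag{6}$$

With $\mathrm{He}_n=\sqrt{n!}\,h_n$, blindness says that $g_a=\sum_{n\ge k}c_{a,n}(x_1)\mathrm{He}_n(x_2)$.

Let $P_sg(x)=\mathbb Eg(sx+\sqrt{1-s^2}\,z)$, with $z$ standard Gaussian, be the Ornstein–Uhlenbeck operator. It multiplies Hermite coefficients of degree $j$ by $s^j$. Replacing $g_a$ by $P_sg_a$ with $s$ close to $1$ preserves all the properties above and makes all derivatives of $g_a$ bounded.

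Let $P_t'$ be the same operator acting on $x_2$ only. Set $\phi_{a,0}=g_a$ and

$$\phi_{a,i}=\frac1{(i-1)!}\int_0^1(1-t)^{i-1}P_t'\,\partial_2^ig_a\,dt,\qquad1\le i\le k.$$

These functions and all their derivatives are bounded. The beta integral gives $\phi_{a,i}=\sum_{n\ge k}c_{a,n}\mathrm{He}_{n-i}$, and therefore

$$(x_2-\partial_2)\phi_{a,i}=\phi_{a,i-1}.\tag{7}$$

Below, $C$ denotes constants that may depend on $k$ and these planar functions, but not on $d$ or the list.

**Step 2: A direction.** Fix any list of size $S_d$. Apply Lemma 2 in dimension $d-1$ to the span of the tensors $(b_\perp^{(i)})^{\otimes k}$. It gives a unit vector $w$ such that the projection $Q$ of $w^{\otimes k}$ on this span has $\|Q\|\le\eta$. Here $\eta=\eta_d>0$ tends to zero and can be chosen independently of the list.

Regard $w$ and $Q$ as a vector and a tensor on $\mathbb R^d$, and put $T=w^{\otimes k}-Q$. Then

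$$\langle T,(b^{(i)})^{\otimes k}\rangle=0\quad\text{for all }i.\tag{8}$$

From now on, we evaluate $g_a$ and $\phi_{a,i}$ at $(x_1,\langle w,x\rangle)$. This does not change the norms of their derivative tensors.

**Step 3: A slowly varying cutoff.** Let

$$R=\eta^2+\sum_{i=0}^k\|\nabla^iH_Q\|^2/i!.$$

By (H2), $\mathbb ER\le C\eta^2$. For $1\le j\le k$, the tensor $\nabla^jR$ is a sum of at most $C$ contractions of two derivative tensors of $H_Q$. The norm of a contraction is at most the product of the two norms, so $\|\nabla^jR\|\le CR$. The chain rule then gives $\|\nabla^j\log R\|\le C$.

Fix a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-3/2]$ and to $0$ on $[-1,\infty)$. Define $\psi=\omega\big(\log R/\log(1/\eta)\big)$. For large $d$ and $1\le j\le k$,

$$\|\nabla^j\psi\|\le\frac C{\log(1/\eta)},\qquad\operatorname{supp}\psi\subseteq\{R\le\eta\},\qquad\mathbb P(\psi\ne1)\le C\sqrt\eta.\tag{9}$$

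The last bound follows from Markov's inequality.

**Step 4: Exact orthogonality.** Define $\mathcal D_T\Phi=(-1)^k\gamma^{-1}\langle T,\nabla^k(\Phi\gamma)\rangle$. The Leibniz rule, checked on rank-one tensors and extended by linearity, gives

$$\mathcal D_T\Phi=\sqrt{k!}\sum_{i=0}^k\frac{(-1)^i}{i!}\langle\nabla^iH_T,\nabla^i\Phi\rangle.\tag{10}$$

Put $f_a=\mathcal D_T(\phi_{a,k}\psi)$. Then $\sum_a\pi_af_a=0$. For every polynomial $G$, integration by parts gives

$$\mathbb E[f_aG]=\mathbb E\big[\phi_{a,k}\,\psi\,\langle T,\nabla^kG\rangle\big].$$

By (8), $f_a$ is therefore centered and orthogonal to every polynomial in $\langle b^{(i)},x\rangle$, for each $i$.

**Step 5: Positivity.** On the support of $\psi$, all derivative tensors of $H_Q$ have norm at most $C\sqrt\eta$. So (9) and (10) give $|\mathcal D_Q(\phi_{a,k}\psi)|\le C\sqrt\eta$ everywhere. Next, $\mathcal D_{w^{\otimes k}}=(\langle w,x\rangle-\partial_w)^k$, so (7) gives

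$$\mathcal D_{w^{\otimes k}}(\phi_{a,k}\psi)=\sum_{i=0}^k(-1)^i\binom ki\phi_{a,i}\,\partial_w^i\psi.$$

The term $i=0$ is $g_a\psi$, and (9) bounds the others. Hence

$$\sup_x|f_a-g_a\psi|\le\zeta:=C/\log(1/\eta).$$

In particular, $f_a\ge-1-\zeta$. It follows that

$$\mathbb P(\tilde u=a\mid x)=\pi_a\Big(1+\frac{f_a(x)}{1+\zeta}\Big)$$

defines a predictor. By Step 4, it has marginal law $\pi$ and satisfies $F_{\tilde u}(b^{(i)})=0$ for all $i$.

Finally, (9) shows that $\|f_a/(1+\zeta)-g_a\|_2\to0$, uniformly over lists. So $F_{\tilde u}(\beta,\nu w)$ converges uniformly to the last sum in (6). Since $\delta$ was arbitrary, (5) follows. By Lemma 1, $\tilde u$ can also be taken deterministic. ∎

## E Proof of Theorem 4: Height of the steps

Both bounds use the inequality of Indritz (1961):

$$|h_m(x)|\le\exp(x^2/4)\quad\text{for all }m\ge0\text{ and real }x.\tag{11}$$

### E.1 Lower bound

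Choose $(\beta,\nu)$ attaining $\rho$. Put $\sigma^2=1-\beta^2-\nu^2$ and $\lambda^2=k/(\sigma^2+\nu^2/2)$. Let

$$g(x_2)=h_k(\sqrt2x_2)\exp(-x_2^2/2).$$

By (11), $|g|\le1$. The substitution $y=\sqrt2x_2$ shows that $g$ is orthogonal to all polynomials of degree less than $k$, and that

$$\big|\mathbb E[g(x_2)\exp(\mathrm i\mu x_2)]\big|^2=\frac{(\mu^2/2)^k\exp(-\mu^2/2)}{2\,k!}\quad\text{for real }\mu.$$

Let $u\in\{\pm1\}$ have $\mathbb E[u\mid x]=\cos(\lambda\beta x_1)g(x_2)$. This predictor is balanced and $k$-blind. Also, $\mathbb E[\cos(\lambda\beta x_1)\exp(\mathrm i\lambda\beta x_1)]\ge\frac12$. Writing $\mathsf e=\mathsf e_{(\beta,\nu)}$, we get

$$F_u(\beta,\nu)=\|\mathbb E[u\mid\mathsf e]\|_2^2\ge\big|\mathbb E[u\exp(\mathrm i\lambda\mathsf e)]\big|^2\ge\frac{(\lambda^2\nu^2/2)^k\exp\big(-\lambda^2(\sigma^2+\nu^2/2)\big)}{8\,k!}.$$

Since $\nu^2/(2\sigma^2+\nu^2)=\kappa$, the right side equals $\kappa^k(k/e)^k/(8\,k!)$. The bound $k!\le e\sqrt k\,(k/e)^k$ gives $\Lambda_k\ge\kappa^k/(22\sqrt k)$.

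### E.2 Upper bound

We bound $V$ in (4), uniformly over $k$-blind predictors. Put $m=\lfloor(k-1)/2\rfloor$.

**Step 1: Removing the predictor.** Let $K(z)=(\rho^jh_j(z))_{j\ge0}$, an entire function with values in $\ell^2$. Mehler's formula gives

$$\|K(z)\|^2=\frac1{\sqrt{1-\rho^4}}\exp\Big(\frac{\rho^2(\operatorname{Re}z)^2}{1+\rho^2}+\frac{\rho^2(\operatorname{Im}z)^2}{1-\rho^2}\Big).\tag{12}$$

Let $P$ be the $\ell^2$-valued polynomial of degree less than $2m$ that matches $K$ and $K'$ at the zeros of $h_m$. Then $K-P=h_m^2J$ with $J$ entire.

The quantity $V$ is the total variance of $\mathbb E[K(x_2)\mid u']$. Since $2m<k$, Lemma 5 shows that $\mathbb E[P(x_2)\mid u']$ is constant and that $\mathbb E[h_m(x_2)^2\mid u']=1$. The conditional Cauchy–Schwarz inequality now gives

$$V\le\mathbb E\big\|\mathbb E[h_m^2J\mid u']\big\|^2\le\mathbb E\big[h_m(x_2)^2\|J(x_2)\|^2\big].\tag{13}$$

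The right side does not involve the predictor. If a simple contour $\Gamma$ encloses the zeros of $h_m$ and avoids $x$, the residue theorem gives

$$J(x)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{K(z)\,dz}{h_m(z)^2(z-x)}+\mathbf 1\{x\text{ outside }\Gamma\}\frac{K(x)}{h_m(x)^2}.\tag{14}$$

**Step 2: Choosing the contour.** For $q>1$, let $\Gamma_q$ be the ellipse $z=\sqrt m\,(s+1/s)$, where $s=\sqrt q\exp(\mathrm i\theta)$.

The zeros of $h_m$, divided by $\sqrt m$, lie in $[-2,2]$, and their empirical distribution converges to the semicircle law (see Saff and Totik, 1997). The integral of $\log|s+1/s-t|$ against this law is $\log|s|+\operatorname{Re}(1/(2s^2))$. Since $h_m$ has leading coefficient $1/\sqrt{m!}$,

$$\frac1m\log|h_m(z)|^2\to1+\log q+\frac{\cos2\theta}q,$$

uniformly in $\theta$ and locally uniformly in $q>1$.

Take $q=1/\kappa$, so that $\rho^2=2/(q+1)$. Then (12) gives

$$\frac1m\log\|K(z)\|\to\frac{(q+1)^2}{q(q+3)}\cos^2\theta+\frac{q-1}q\sin^2\theta.$$

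Subtracting the two limits,

$$\frac1m\log\frac{\|K(z)\|}{|h_m(z)|^2}\to-\log q-\frac{2(q+1)}{q(q+3)}\cos^2\theta\le\log\kappa.$$

By local uniformity in $q$, we conclude that

$$\|K(z)\|/|h_m(z)|^2\le\kappa^m\exp(o(m))\quad\text{on }\Gamma_q\cup\Gamma_{q+1/m}.\tag{15}$$

**Step 3: The contour integral.** The two ellipses in (15) have length $O(\sqrt m)$ and lie at distance $\Omega(m^{-1/2})$ from each other. For each real $x$, use in (14) the ellipse farther from $x$. By (15), the integral has norm at most $\kappa^m\exp(o(m))$, uniformly in $x$. Since $\mathbb Eh_m^2=1$, it contributes at most $\kappa^{2m}\exp(o(m))$ to (13).

**Step 4: The residue.** The second term of (14) occurs only when $|x|>x_0=\sqrt m(\sqrt q+1/\sqrt q)$. In this range, $|h_m(x)|\ge|h_m(x_0)|$. By (12), $\|K(x)\|^2\gamma(x)$ is proportional to $\exp(-cx^2)$ for some $c>0$. So the contribution to (13) is at most a constant times

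$$\int_{|x|>x_0}\frac{\|K(x)\|^2}{h_m(x)^2}\gamma(x)\,dx\le C\,\frac{\|K(x_0)\|^2\gamma(x_0)}{h_m(x_0)^2}=C\Big(\frac{\|K(x_0)\|}{h_m(x_0)^2}\Big)^2h_m(x_0)^2\gamma(x_0).$$

By (11) and (15), this is also at most $\kappa^{2m}\exp(o(m))$. Hence $\Lambda_k\le\kappa^k\exp(o(k))$, which completes the proof. ∎

## F Proof of Proposition 1: One constraint suffices

For $a\in\mathbb R^d$, put $A=|\langle a,\hat b\rangle|$ and $B=\tau\|a\|$. By the Cauchy–Schwarz inequality,

$$\max_{b\in\mathcal B}\langle a,b\rangle^2=(A+B)^2\le\frac{A^2}\lambda+\frac{B^2}{1-\lambda}=\|M_\lambda a\|^2.\tag{16}$$

**Part (a).** Fix $b\in\mathcal B$. Taking $a=M_\lambda^{-2}b$ in (16) shows that $v=M_\lambda^{-1}b$ has norm at most one. With fresh standard Gaussian noise $\xi'$, the variable $\langle v,\tilde{\mathsf e}_\lambda\rangle+\sqrt{1-\|v\|^2}\,\xi'$ has variance one and equals $\langle b,x\rangle$ plus independent Gaussian noise. It therefore has the same joint law with $u$ as $\mathsf e_b$ does. Data processing proves (a).

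**Part (b).** We may assume $V^\star>0$. Let $u$ be any predictor with $\max_{\mathcal B}F_u\le\varepsilon$, and let $\Sigma\preceq I$ be the covariance of $\mathbb E[x\mid u]$. Then $\operatorname{Var}(\mathbb E[y\mid u])=c^\top\Sigma c$. If this is positive, the vector $a=\Sigma c/\sqrt{c^\top\Sigma c}$ satisfies

$$\|a\|\le1,\qquad\langle a,c\rangle^2=c^\top\Sigma c,\qquad\langle a,b\rangle^2\le b^\top\Sigma b\le F_u(b).$$

The last inequality keeps only the first term of (3). Hence $V^\star$ is at most the maximum of $\langle a,c\rangle^2$ subject to $\|a\|\le1$ and $(A+B)^2\le\varepsilon$. This is the robust program of Shah et al. Let $a$ now denote a maximizer.

Put $\lambda^\ast=A/(A+B)$ and $\lambda=\max(\lambda^\ast,\lambda_0)$. Since $\lambda^\ast\le r/(r+\tau)$, this $\lambda$ is admissible. If $\lambda=\lambda^\ast$, then (16) is an equality. Otherwise,

$$\|M_\lambda a\|^2\le A(A+B)+\frac{B(A+B)}{1-\lambda_0}.$$

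In both cases, $\|M_\lambda a\|^2\le\varepsilon/(1-\lambda_0)$.

Take the linear predictor with vector $a'=a\sqrt{(1-\lambda_0)/(1+\varepsilon)}$. Its squared canonical correlation with $\tilde{\mathsf e}_\lambda$ is $s=\|M_\lambda a'\|^2\le\varepsilon/(1+\varepsilon)$. Therefore $\chi^2(\tilde{\mathsf e}_\lambda;u)=s/(1-s)\le\varepsilon$. Its explained variance is $\langle a',c\rangle^2\ge(1-\lambda_0)V^\star/(1+\varepsilon)$, as claimed. ∎
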